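\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,indentfirst}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Range of Weights for Infinite Horizon Conditional McKean-Vlasov FBSDEs with Regime Switching under Domination-Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fully coupled infinite horizon forward-backward stochastic differential equations (FBSDEs) of conditional McKean-Vlasov type with common noise and Markovian switching. The coefficients are Lipschitz and dissipative, and satisfy a domination-monotonicity condition at an exponent $\kappa_0$. Wei and Xu proved well-posedness in the $L^2$ space with weight $\ee^{\kappa s}$ for $\kappa_0\le\kappa<\kappa_0+\varrho$, with an unspecified $\varrho>0$. We determine all $\kappa$ for which every equation with given dissipativity and coupling constants is well-posed. They form an open interval containing $\kappa_0$, in general not centered there, whose endpoints are given by explicit minimizations in one and three real variables. For every other $\kappa$, a planar linear equation with the same constants has no solution in the weighted space. We also find the exact interval for Hamiltonian coefficients, and apply it to discounted linear quadratic (LQ) mean field problems with dissipative dynamics.
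\end{abstract}

\noindent{\bf Keywords:} infinite horizon FBSDEs, conditional McKean-Vlasov, Markovian switching, domination-monotonicity, exponential weights, sharp constants

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 60H10, 93E20, 49N10

\section{Introduction}

This paper concerns the spaces in which infinite horizon mean field FBSDEs are well-posed. Such equations describe equilibria of the mean field games introduced in \cite{HMC,LL}, as well as optimal controls of McKean-Vlasov systems. With common noise, their coefficients depend on conditional laws; see \cite{ARY,CD}. On an infinite horizon, the terminal condition is replaced by square integrability against a weight $\ee^{\kappa s}$. Lowering $\kappa$ admits more data and strengthens uniqueness, while raising $\kappa$ shows that the initial state is forgotten faster. Both ends of the admissible range therefore matter.

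The usual route to well-posedness is the continuation method of \cite{HP,PW}, which Peng and Shi \cite{PS} carried over to the infinite horizon. Wei and Yu \cite{WY} introduced domination-monotonicity conditions in that setting. Mean field equations were treated in \cite{BZ,WXY,HL}. In particular, Hua and Luo \cite[Theorem 3.3]{HL} prove well-posedness for one distinguished weight, without common noise or switching. Their hypotheses are in some other respects more flexible than the ones used here. The closest work is that of Wei and Xu \cite{WX}, which includes conditional laws and Markovian switching. Its main theorem gives well-posedness when the data are square integrable for the weight and
\begin{equation}\label{old}
\underline\kappa<\kappa<\overline\kappa,\qquad \kappa_0\le\kappa<\kappa_0+\varrho .
\end{equation}
Here $(\underline\kappa,\overline\kappa)$ is the range obtained for decoupled equations, $\kappa_0$ is the exponent in the monotonicity condition, and $\varrho>0$ comes from an a priori estimate. This leaves open whether the second restriction is needed and, if it is, what its correct form is.

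We answer both questions in Theorem \ref{main}. Let $h$ be the margin of dissipativity at $\kappa_0$, let $L$ be the Lipschitz constant of the driver in the forward variable, and let $\mu$ be the domination constant, all as normalized in Section \ref{sec4}. Every equation with these constants is well-posed for
\[
\kappa_0-\varrho_-<\kappa<\kappa_0+\varrho_+,
\]
and for every other $\kappa$ some equation with these constants is not. The number $\varrho_+$ is the root in $(0,h)$ of
\[
\min_{\omega>0}\frac{\big((h-\varrho_+)^2+\omega^2\big)\big((h+\varrho_+)^2+\omega^2\big)}{8\varrho_+\,\omega}=\frac L\mu .
\]
The number $\varrho_-$ is defined by a minimization in three variables. It satisfies $0<\varrho_-\le\varrho_+$, with strict inequality for large $L/\mu$. If the driver is dominated instead of the forward coefficients, the interval is reflected about $\kappa_0$. If the coefficients derive from a Hamiltonian, the exact interval is symmetric, and for large $L/\mu$ its length is of order $(\mu/L)^{1/2}$ rather than $\mu/L$. Exactness always refers to the whole class of equations with given constants; a particular equation may admit more weights.

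The proof shows that a failure of the a priori estimate produces four vectors whose inner products satisfy a few inequalities. The noise terms are absorbed into these vectors. We solve the resulting extremal problem and turn its minimizers into equations. Reducing a worst case question to a Gram matrix is an idea from performance estimation in optimization \cite{DT,RTBG}. The use of planar extremal maps is familiar from scaled relative graphs \cite{RHY}, and the Hamiltonian case is related to the product of two disks studied in \cite{RHY,HRY}. To pass between weights we truncate them, as in \cite{Ag}.

For convex LQ mean field problems with dissipative dynamics, we obtain the exact bound on the discount rate under which bounded data always give bounded optimal states. Questions of this kind go back to \cite{CS,Ro}, where the sufficient conditions rest on lower bounds for the curvature of the Hamiltonian. Here only upper bounds and dissipativity are used. For the solvability of switching LQ problems through Riccati equations, see \cite{MWY}.

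Section 2 fixes the notation. Section 3 solves the extremal problem. Section 4 states and proves the main theorem, and Section 5 treats the LQ problems.

\section{Preliminaries}

We use the stochastic basis of \cite{WX}. The augmented filtration $\mathbb F=\{\mathcal F_s\}$ is generated by three independent processes: an individual Brownian motion $W$, a common Brownian motion $W^0$, and a finite state Markov chain $\alpha$ with transition rates $\gamma_{ij}$. The conditional law given $(W^0,\alpha)$ is denoted by $\mathcal L^1$. Conditional expectation given $(W^0,\alpha)$ up to time $s$ is denoted by $\E^0_s$. For $i\ne j$, let $M_{ij}$ be the compensated number of jumps of $\alpha$ from $i$ to $j$.

We collect the integrands into one variable $Z=(Z^1,Z^0,K)$ and write
\[
Z\,\dd\mathcal N=Z^1\dd W+Z^0\dd W^0+\sum_{i\neq j}K_{ij}\,\dd M_{ij}.
\]
Let $\mathbb H_s=L^2_{\mathcal F_s}(\Omega;\R^n)$. Let $\mathbb Z_s$ be the Hilbert space of $\mathcal F_s$-measurable $Z$ with
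\[
\|Z\|^2=\E\Big[|Z^1|^2+|Z^0|^2+\sum_{i\ne j}\gamma_{ij}\mathbf 1_{\{\alpha_{s-}=i\}}|K_{ij}|^2\Big]<\infty .
\]
Elements of $\mathbb V_s=\mathbb H_s\times\mathbb H_s\times\mathbb Z_s$ are written $V=(X,\Theta)$, with $\Theta=(Y,Z)$. On these spaces, $\ip\cdot\cdot$ and $\|\cdot\|$ include the expectation.

Fix $t\ge0$. All processes are progressively measurable and square integrable on bounded subintervals of $[t,\infty)$. Stochastic integrals use predictable representatives. For a positive function $w$, put
\[
(V,V')_w=\int_t^\infty w(s)\ip{V_s}{V'_s}\,\dd s,\qquad \|V\|_w^2=(V,V)_w .
\]
When $w(s)=\ee^{\kappa(s-t)}$, we write $\|\cdot\|_\kappa$ for the norm and $L^{2,\kappa}$ for the corresponding space. These spaces decrease as $\kappa$ increases.

We use three standard facts.
\begin{itemize}
\item Up to its initial value, an $\mathbb F$-martingale that is square integrable on bounded intervals is an integral with respect to $\mathcal N$; see \cite{DH,WX}.
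\item A Lipschitz map from $\R^2$ to a Hilbert space is differentiable almost everywhere \cite[Chapter 6]{BL}.
\item If the gradient $f$ of a convex function on a Hilbert space is $L$-Lipschitz, then $\|f(x)-f(x')\|^2\le L\ip{f(x)-f(x')}{x-x'}$. This is the Baillon-Haddad theorem \cite[Chapter 18]{BC}.
\end{itemize}

\begin{lemma}\label{mv}
Let $\mathcal H$ be a Hilbert space, $\mathsf F:\R^2\to\mathcal H$ a Lipschitz map, and $\mathcal C\subset\mathcal H^2$ a closed convex set. If $(\partial_1\mathsf F,\partial_2\mathsf F)\in\mathcal C$ a.e., then $\mathsf F(1,1)-\mathsf F(0,0)=F_1+F_2$ for some $(F_1,F_2)\in\mathcal C$.
\end{lemma}

\begin{proof}
By Fubini's theorem, there are $\varepsilon_j\to0$ such that $\mathsf F$ is differentiable at $(r,r+\varepsilon_j)$, with derivative in $\mathcal C$, for a.e. $r\in[0,1]$. The average of this derivative over $r$ lies in $\mathcal C$, and its components add up to $\mathsf F(1,1+\varepsilon_j)-\mathsf F(0,\varepsilon_j)$. The averages are bounded, and any weak limit point has the required properties.
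\end{proof}

\section{The admissible weights---a finite dimensional extremal problem}

Fix $h>0$. For $|\delta|<h$ and $0<c<1$, we write throughout
\[
p=\frac{h-\delta}2,\qquad q=\frac{h+\delta}2,\qquad \bar c=\sqrt{1-c^2}.
\]
In Section \ref{sec4}, $\delta$ will be $\kappa-\kappa_0$.

\subsection{The endpoints}

For $\delta>0$, define
\begin{equation}\label{Gp}
G(\delta)=\min_{\omega>0}\frac{(p^2+\omega^2)(q^2+\omega^2)}{\delta\omega}.
\end{equation}
The minimizer is given by $6\omega^2=\sqrt{p^4+14p^2q^2+q^4}-p^2-q^2$. For $\delta<0$, define
\begin{equation}\label{Gm}
G(\delta)=\min\Big\{\frac{(p^2+\omega_1^2)\sqrt{q^2+\omega_2^2}}{D}\ \Big|\ 0<c<1,\ a_1,a_2\in\R,\ D>0\Big\},
\end{equation}
where
\begin{equation}\label{par}
D=|\delta|c-(a_1-a_2)^2,\quad
\omega_1=\frac{qc+a_1^2-2a_1a_2}{\bar c}=\frac{pc-D-a_2^2}{\bar c},\quad
\omega_2=\frac{qc+a_1^2}{\bar c}.
\end{equation}
Finally, for $\delta\neq0$, define
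\begin{equation}\label{GH}
G_H(\delta)=\min_{\omega>0}\frac{2\Pi^2}{\Pi-pq-\omega^2},\qquad \Pi=\sqrt{(p^2+\omega^2)(q^2+\omega^2)} .
\end{equation}

\begin{lemma}\label{ends}
These minima are attained. For every $g>0$, there are unique $\varrho_\pm\in(0,h)$ with
\begin{equation}\label{rpm}
G(\varrho_+)=G(-\varrho_-)=g,
\end{equation}
and $\varrho_-\le\varrho_+$. Define $\varrho_H\in(0,h)$ by
\begin{equation}\label{rH}
\frac h{\varrho_H}=\max_{r\ge1}\Big\{r-\frac{h^2(r^2-1)^2}{4gr}\Big\}.
\end{equation}
Then, for $0<|\delta|<h$,
\[
g<G(\delta)\iff-\varrho_-<\delta<\varrho_+,\qquad\quad g<G_H(\delta)\iff|\delta|<\varrho_H .
\]
\end{lemma}

\begin{proof}
On a sublevel set of the quotient in \eqref{Gm}, $D$ is bounded away from $0$ and $\omega_2$ is bounded. Hence $c$ stays away from $0$ and $1$, and $a_1,a_2$ are bounded. These bounds are locally uniform in $\delta$. So the minimum is attained and is continuous in $\delta$. The same is clear for \eqref{Gp}.

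For fixed $\omega$, the logarithmic derivative in $\delta$ of the quotient in \eqref{Gp} is at most $1/q-1/\delta<0$. In \eqref{Gm}, fix $c$ and $\tilde a_i=a_i/\sqrt q$. Then $\tilde\omega_i=\omega_i/q$ is fixed too, and the quotient equals
\[
\frac{\big(p^2q/|\delta|+\tilde\omega_1^2q^3/|\delta|\big)\sqrt{1+\tilde\omega_2^2}}{c-(\tilde a_1-\tilde a_2)^2q/|\delta|}.
\]
This decreases strictly in $|\delta|$, because $q$, $pq$ and $p/|\delta|$ do. Thus $G$ decreases strictly in $|\delta|$ on each side of $0$.

On both sides, $G(\delta)\ge2p^2q/|\delta|\to\infty$ as $\delta\to0$. The choice $\omega=p$ shows that $G(\delta)\to0$ as $\delta\uparrow h$. The choice $a_1=a_2=0$, $c=\omega/\sqrt{q^2+\omega^2}$ in \eqref{Gm} shows that $G(-|\delta|)\le G(|\delta|)$. This proves the assertions about $G$.

In \eqref{GH}, substitute $4\omega^2+h^2+\delta^2=h|\delta|(r+1/r)$ with $r>h/|\delta|$. Then $\Pi=\frac14h|\delta|(r-1/r)$, and
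\[
G_H(\delta)=\min_{r>h/|\delta|}\frac{h^2(r^2-1)^2}{4r(r-h/|\delta|)} .
\]
This minimum is attained, and it exceeds $g$ exactly when $h/|\delta|$ exceeds the maximum in \eqref{rH}.
\end{proof}

\begin{remark}
As $g\to\infty$ with $h$ fixed, \eqref{Gp} and \eqref{rH} give
\[
\varrho_+\sim\frac{2h^3}{3\sqrt3\,g},\qquad \varrho_H\sim\frac{3\sqrt3\,h^2}{4\sqrt g}.
\]
Taking $c=1/2$ and $a_1=a_2=\sqrt q/2$ in \eqref{Gm} gives $\limsup g\varrho_-\le\frac{13\sqrt7}{96}h^3<\frac2{3\sqrt3}h^3$. Hence $\varrho_-<\varrho_+$ for large $g$.
\end{remark}

The next lemma will allow us to realize a minimizer of \eqref{Gm} by matrices.

\begin{lemma}\label{real}
At a minimizer of \eqref{Gm}, the number $\tau=4Da_2^2/(p^2+\omega_1^2)$ satisfies
\begin{equation}\label{tau}
\tau\le\bar c^2,\qquad(\bar c^2-\tau)(1-\tau)\ge c^2\bar c^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $a_2\neq0$. If $\omega_1<0$, we can multiply $(a_1,a_2)$ by a factor in $(0,1)$ so that $\omega_1$ becomes $0$. This neither increases $\omega_2$ nor decreases $D$. Hence $\omega_1\ge0$ at a minimizer. Put
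\[
k_1=\frac{2\omega_1}{\bar c(p^2+\omega_1^2)},\quad k_2=\frac{\omega_2}{\bar c(q^2+\omega_2^2)},\quad\chi=1+Dk_1,\quad R=\frac c{\bar c},\quad S=\frac{\omega_2}q\ge R .
\]
The derivatives of the logarithm of the quotient in $a_2$, $a_1$ and $c$ vanish. This gives
\[
a_2=\chi a_1,\qquad k_2=\chi k_1,\qquad k_1(q+\omega_1R)+k_2(q+\omega_2R)=|\delta|/D .
\]
Multiply the last equation by $c$, and use
\[
c(q+\omega_1R)=\frac{\omega_1}{\bar c}+(2\chi-1)a_1^2,\quad
c(q+\omega_2R)=\frac{\omega_2}{\bar c}-a_1^2,\quad
\frac{|\delta|c}D=1+(\chi-1)k_1a_1^2 .
\]
The terms in $a_1^2$ cancel, leaving
\begin{equation}\label{kkt}
k_1\omega_1+k_2\omega_2=\bar c .
\end{equation}
In particular $S^2/(1+S^2)\le\bar c^2$, so $R\le S\le1/R$. Therefore $\bar c^2\ge1/2$ and $S+1/S\le1/(c\bar c)$. The latter says that $qk_2\ge c$.

Let $\vartheta=\arccos c$ and $\psi=\arctan(\omega_1/p)$. By \eqref{par},
\[
0<D+a_2^2=\sqrt{p^2+\omega_1^2}\,\cos(\vartheta+\psi).
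\]
Thus $\vartheta+\psi<\pi/2$, and
\begin{equation}\label{ang}
\tau\le\cos^2(\vartheta+\psi)\le c^2,\qquad
\chi\le1+\frac{2\sin\psi\cos(\vartheta+\psi)}{\bar c}=\frac{\sin(\vartheta+2\psi)}{\bar c}\le\frac1{\bar c}.
\end{equation}
If $c^2\le1/3$, then \eqref{tau} follows from $\tau\le c^2$.

Suppose $c^2>1/3$. Since $\omega_1/\chi=\omega_2/\chi-2\omega_2+2qR$, equation \eqref{kkt} reads
\[
qk_2\big(2R-S(1-1/\chi)\big)=\bar c .
\]
Using $qk_2\ge c$, $S\le1/R$ and $1\le\chi\le1/\bar c$, we get $2R^2\le2-\bar c<4/3$. Hence $c^2<2/5$, and so $\vartheta>0.88$. Moreover,
\[
2\psi\ge\sin2\psi=p\bar ck_2/\chi\ge c\bar c^2\ge\tfrac35\sqrt{2/5}>0.36 .
\]
Thus $\vartheta+\psi>1.06>\pi/3$, and $\tau<1/4$ by \eqref{ang}. Finally, $(\bar c^2-\tau)(1-\tau)\ge\frac7{20}\cdot\frac34>\frac14\ge c^2\bar c^2$.
\end{proof}

\subsection{The extremal inequality}

\begin{definition}
Let $L,\mu>0$ and $|\delta|<h$. A \emph{configuration} consists of a number $m$ and vectors $x,y,u,v$ of a real Hilbert space, with $(x,y)\ne0$, such that
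\begin{equation}\label{conf}
\ip ux\ge p|x|^2,\qquad\ip vy\ge q|y|^2,\qquad\delta\ip xy=\ip vx-\ip uy-m .
\end{equation}
We distinguish three types.
\begin{description}
\item[Type 1:] $|v|\le L|x|$, and $k^2\ip vx-klm-l^2\ip uy\ge\mu l^2|u|^2$ for all $k,l\in\R$.
\item[Type 2:] $|u|\le L|y|$, and $k^2\ip vx-klm-l^2\ip uy\ge\mu k^2|v|^2$ for all $k,l\in\R$.
\item[Type H:] type 1, with $m=0$ and $|v|^2\le L\ip vx$.
\end{description}
\end{definition}

\begin{proposition}\label{ext}
If a configuration of type 1, 2 or H exists, then $\delta\ne0$, and $L/\mu$ is at least $G(\delta)$, $G(-\delta)$ or $G_H(\delta)$, respectively.
\end{proposition}

\begin{proof}
The substitution $(x,y,u,v,\delta)\mapsto(y,-x,v,-u,-\delta)$ exchanges types 1 and 2. It preserves type H, with $(L,\mu)$ replaced by $(1/\mu,1/L)$. So it suffices to treat type 1, and type H with $\delta>0$.

If $x=0$, then $v=0$ and hence $y=0$. If $y=0$, then $u=0$ and hence $x=0$. So both vectors are nonzero. Divide $x,u$ by $|x|$, divide $y,v$ by $|y|$, and divide $m$ by $|x||y|$. This multiplies $L$ and $\mu$ by the same factor. We may thus assume $|x|=|y|=1$.

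Put $d=\mu|u|^2>0$. By the definition of type 1, there are $a_1,a_2\ge0$ with $\ip vx=a_1^2$, $-\ip uy=d+a_2^2$ and $|m|\le2a_1a_2$. Consequently
\begin{equation}\label{basic}
\delta\ip xy\ge d+(a_1-a_2)^2,\qquad L/\mu\ge|u|^2|v|/d .
\end{equation}
Hence $\delta\neq0$, and $\ip xy$ has the sign of $\delta$. Also $y\ne x$, because $\ip uy<0<\ip ux$, and $y\neq-x$, because $\ip vx\ge0$ and $\ip vy>0$. Let $c=|\ip xy|\in(0,1)$, and put
\[
r_1=\sqrt{|u|^2-p^2},\qquad r_2=\sqrt{|v|^2-q^2}.
\]
The component of $u$ orthogonal to $x$ has length at most $r_1$. The component of $v$ orthogonal to $y$ has length at most $r_2$.

\smallskip
\emph{Step 1: type 1, $\delta<0$.} Here $d+a_2^2\ge pc-r_1\bar c$ and $a_1^2\le-qc+r_2\bar c$. In the notation \eqref{par}, we have $d\le D$ by \eqref{basic}. Therefore $r_1\ge\max\{\omega_1,0\}$ and $r_2\ge\omega_2$. If $\omega_1\ge0$, then $|u|^2|v|/d\ge G(\delta)$ follows at once. If $\omega_1<0$, it follows after shrinking $(a_1,a_2)$ until $\omega_1=0$, as in the proof of Lemma \ref{real}.

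\smallskip
\emph{Step 2: type 1, $\delta>0$.} Now
\begin{equation}\label{geo}
\ip uy\ge pc-r_1\bar c,\qquad\ip vx\ge qc-r_2\bar c .
\end{equation}
Multiplying $h,\delta,u,v,d,a_1^2,a_2^2$ by a common factor, we may assume that the minimizer in \eqref{Gp} is $\omega=1$. Put $\lambda=2/(1+p^2)$ and $\nu=1/(1+q^2)$. Minimality means $\lambda+2\nu=1$, and $p<q$ gives $1/2<\lambda<1$. Since $q/\delta>1$,
\[
(q/\delta-\lambda)(a_1-a_2)^2+\lambda a_2^2\ge\lambda(1-\lambda)a_1^2\ge\nu a_1^2 .
\]
Multiply the first inequality of \eqref{basic} by $q/\delta-\lambda$, and note that $q-\lambda\delta=\lambda p+2\nu q$. We obtain
\[
(\lambda p+2\nu q)c\ge\frac q\delta d+\nu\ip vx+\lambda\ip uy .
\]
By \eqref{geo} and the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\frac q\delta d\le\nu qc+(\lambda r_1+\nu r_2)\bar c\le\sqrt{\nu^2q^2+(\lambda r_1+\nu r_2)^2}.
\end{equation}
Let $A=|u|^2/(1+p^2)=1+\frac\lambda2(r_1^2-1)$ and $J=qA$. Since $\nu q^2=1-\nu$ and $2A\ge\frac\lambda2(1+r_1)^2$,
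\[
\nu q\Big(J-\frac1J\Big)-\lambda r_1=\frac{\lambda(r_1-1)^2}{4A}\big[2A-\nu\lambda(1+r_1)^2\big]\ge0 .
\]
In particular $J\ge1$. Furthermore,
\[
J^2(q^2+r_2^2)-q^2-\Big(q\Big(J-\frac1J\Big)+r_2\Big)^2=(J^2-1)\Big(r_2-\frac qJ\Big)^2\ge0 .
\]
So the right side of \eqref{cs} is at most $\nu J|v|$. This says that $|u|^2|v|/d\ge(1+p^2)(1+q^2)/\delta=G(\delta)$.

\smallskip
\emph{Step 3: type H, $\delta>0$.} The positive numbers $d_1=-\ip uy$ and $d_2=\ip vx$ add up to $\delta c$. Define $\omega>0$ by $\omega\bar c=pc+d_1=qc-d_2$. By \eqref{geo}, $r_1,r_2\ge\omega$, and so
\[
\frac L\mu\ge\frac{|u|^2|v|^2}{d_1d_2}\ge\frac{\Pi^2}{(\omega\bar c-pc)(qc-\omega\bar c)} .
\]
On the unit circle, a product $\ip{e_1}\cdot\ip{e_2}\cdot$ has maximum $\frac12(|e_1||e_2|+\ip{e_1}{e_2})$. Thus
\begin{equation}\label{circ}
\max_\vartheta\,(\omega\sin\vartheta-p\cos\vartheta)(q\cos\vartheta-\omega\sin\vartheta)=\tfrac12(\Pi-pq-\omega^2),
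\end{equation}
and $L/\mu\ge G_H(\delta)$.
\end{proof}

\section{Infinite horizon conditional McKean-Vlasov FBSDEs with Markovian switching---the exact range}\label{sec4}

We study the fully coupled system
\begin{equation}\label{dyn}
\left\{\begin{aligned}
\dd X_s&=b(s,V_s)\,\dd s+\Sigma(s,V_s)\,\dd\mathcal N_s,\\
\dd Y_s&=-f(s,V_s)\,\dd s+Z_s\,\dd\mathcal N_s,\qquad s\ge t,
\end{aligned}\right.
\end{equation}
with the initial condition
\begin{equation}\label{ini}
X_t=\Phi(Y_t).
\end{equation}
Put $\Gamma=(b,\Sigma)$ and $F=(f,\Gamma)$. The coefficients act on random variables: $F(s,\cdot):\mathbb V_s\to\mathbb V_s$ and $\Phi:\mathbb H_t\to\mathbb H_t$. This covers random coefficients of the form $F(s,V,\mathcal L^1_V,\alpha_s)$ and $\Phi(Y,\mathcal L^1_Y,\alpha_t)$. It also lets the coefficients depend on $K$, and lets $X$ jump when the regime changes.

For $V,\bar V\in\mathbb V_s$, write $V-\bar V=(x,\theta)=(x,y,z)$ and
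\begin{gather*}
\Delta_xF=F(s,X,\Theta)-F(s,\bar X,\Theta),\qquad\Delta_\theta F=F(s,\bar X,\Theta)-F(s,\bar X,\bar\Theta),\\
\Delta F=\Delta_xF+\Delta_\theta F .
\end{gather*}
For $s=t$, put $\Delta\Phi=\Phi(Y)-\Phi(\bar Y)$. The following conditions are imposed for all $s\ge t$ and all $V,\bar V$.

\begin{description}
\item[(D1)] The maps $F(s,\cdot)$ and $\Phi$ are Lipschitz with a constant $\ell$. For every process $V$, $F(\cdot,V_\cdot)$ has a progressively measurable version.

\item[(D2)] (Dissipativity) There are $\kappa_0\in\R$, $h>0$ and $\eta\in(0,1)$ such that
\begin{align*}
2\ip{\Delta_xb}x+\tfrac1{1-\eta}\|\Delta_x\Sigma\|^2&\le-(\kappa_0+h)\|x\|^2,\\
2\ip{\Delta_\theta f}y-(1-\eta)\|z\|^2&\le(\kappa_0-h)\|y\|^2 .
\end{align*}

\item[(D3)] (Domination-monotonicity) Put
\[
\mathcal D=\ip{\Delta f}x-\ip{\Delta\Gamma}\theta-\kappa_0\ip xy,\qquad\|(b,\Sigma)\|_*^2=\|b\|^2+\tfrac{2h}\eta\|\Sigma\|^2 .
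\]
For some $L,\mu,\mu_0>0$, one of the following cases holds.

\emph{Case 1:} $\mathcal D\ge\mu\|\Delta_\theta\Gamma\|_*^2$, \ $\|\Delta_xf\|\le L\|x\|$, \ and $\ip{\Delta\Phi}y\le-\mu_0\|\Delta\Phi\|^2$.

\emph{Case 2:} $\mathcal D\ge\mu\|\Delta_xf\|^2$, \ $\|\Delta_\theta\Gamma\|_*^2\le L^2\big(\|y\|^2+\frac\eta{2h}\|z\|^2\big)$, \ and $\ip{\Delta\Phi}y\le0$.

\emph{Case H:} Case 1 holds, and $V\mapsto(f(s,V)-\kappa_0Y,\Gamma(s,V))$ is the gradient of a function on $\mathbb V_s$.
\end{description}

\begin{remark}\label{comp}
In the notation of \cite{WX}, assume conditions (C1), (C2) and (C3.1) of that paper, and let $\kappa_0=-\kappa_x/2+\kappa_y$. If $\kappa_0\notin[\underline\kappa,\overline\kappa)$, the range \eqref{old} is empty for small $\varrho$, and it contains $\kappa_0$ only if $\underline\kappa<\kappa_0<\overline\kappa$. Conditions (D1)--(D3) hold under the weaker requirement
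\[
\underline\kappa-2l_{fx}^2<\kappa_0<\overline\kappa .
\]
Indeed, (C1) gives (D1). By (C2) and Young's inequality, the left sides in (D2) are at most $(-\overline\kappa+O(\eta))\|x\|^2$ and $(\underline\kappa-2l_{fx}^2+O(\eta))\|y\|^2$. So (D2) holds, with small $\eta$, for each positive $h<\min\{\overline\kappa-\kappa_0,\ \kappa_0-\underline\kappa+2l_{fx}^2\}$. Finally, (C3.1) gives Case 1 with
\[
L\ge l_{fx}+l_{f\nu},\qquad\mu=\beta_1^2/(1+4h/\eta),\qquad\mu_0=\beta_1^2 .
\]
If $\Sigma$ does not depend on $\Theta$, one can take $\mu=\beta_1^2$. Likewise (C3.2) gives Case 2. The variants (C3.3) and (C3.4) reduce to these two on replacing $\Theta$ by $-\Theta$.
\end{remark}

Let $\varrho_\pm$ and $\varrho_H$ be given by \eqref{rpm} and \eqref{rH} with $g=L/\mu$, and set
\[
I=\begin{cases}
(\kappa_0-\varrho_-,\ \kappa_0+\varrho_+)&\text{in Case 1},\\
(\kappa_0-\varrho_+,\ \kappa_0+\varrho_-)&\text{in Case 2},\\
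(\kappa_0-\varrho_H,\ \kappa_0+\varrho_H)&\text{in Case H}.
\end{cases}
\]
We also write $[V]_w^2=\sup_{s\ge t}w(s)\|(X_s,Y_s)\|^2+\|V\|_w^2$, and $[V]_\kappa$ for the exponential weight. The main result is the following.

\begin{theorem}\label{main}
{\rm(i)} Assume {\rm(D1)--(D3)}. Let $\kappa\in I$ and $F(\cdot,0)\in L^{2,\kappa}$. Then \eqref{dyn}--\eqref{ini} has a solution $V\in L^{2,\kappa}$, which is unique in $\bigcup_{\kappa'\in I}L^{2,\kappa'}$, and
\begin{equation}\label{est}
[V]_\kappa^2\le C\big(\|\Phi(0)\|^2+\|F(\cdot,0)\|_\kappa^2\big).
\end{equation}
Furthermore, let $\bar V\in L^{2,\kappa}$ solve the system with coefficients $(\Phi+\xi_0,F+F_0)$, where $\xi_0\in\mathbb H_t$ and $F_0\in L^{2,\kappa}$. Then, for every $\kappa'\in I$,
\begin{equation}\label{stab}
[V-\bar V]_{\kappa'}^2\le C\big(\|\xi_0\|^2+\|F_0\|_{\kappa'}^2\big).
\end{equation}
The constants $C$ depend only on the weights and on the constants in {\rm(D1)--(D3)}.

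{\rm(ii)} Fix $\kappa_0,h,\eta,L,\mu$ and one of the three cases, and let $\kappa\notin I$. Then there are coefficients satisfying {\rm(D1)} for some $\ell$ and {\rm(D2)--(D3)} with these constants, with $F(\cdot,0)\in L^{2,\kappa}$, for which \eqref{dyn} has no solution in $L^{2,\kappa}$. One can take $n=2$, $\Sigma=0$, $\Phi=0$, and $b,f$ deterministic and affine in $(X,Y)$ with constant matrices.
\end{theorem}

A solution $\bar V$ for other coefficients $(\bar\Phi,\bar F)$ is covered by \eqref{stab} on taking $\xi_0=(\bar\Phi-\Phi)(\bar Y_t)$ and $F_0=(\bar F-F)(\cdot,\bar V)$. Note that neither $V$ nor $\bar V$ has to lie in $L^{2,\kappa'}$.

\subsection{Well-posedness inside the interval}

We start with the a priori estimate. It allows the exponent to vary slightly in time.

\begin{proposition}\label{apr}
Assume {\rm(D1)--(D3)} and let $\kappa\in I$. There are $\varepsilon\in(0,1)$ and $C>0$, depending only on $\kappa,\kappa_0,h,\eta,L,\mu,\ell$, with the following property. Let $w(s)=\exp\int_t^s\beta(r)\dd r$, where $\beta$ is measurable and $|\beta-\kappa|\le\varepsilon$. Let $V$ and $\bar V$ solve \eqref{dyn} with coefficients $F+F_0$ and $F$, respectively, and suppose $\|V-\bar V\|_w<\infty$. Then
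\[
[V-\bar V]_w^2\le C\big(\|X_t-\bar X_t\|^2+\|F_0\|_w^2\big).
\]
\end{proposition}

\begin{proof}
We may assume that $F_0=(f_0,\Gamma_0)=(f_0,b_0,\Sigma_0)$ has finite norm.

\emph{Step 1: three identities.} Apply It\^o's formula to $w|x|^2$, $w|y|^2$ and $w\,x\cdot y$ on $[t,T]$. Let $T\to\infty$ along a sequence on which $w(T)\|(x_T,y_T)\|^2\to0$. This gives
\begin{align}
0&=\|x_t\|^2+(\beta x,x)_w+2(\Delta b+b_0,x)_w+\|\Delta\Sigma+\Sigma_0\|_w^2,\label{I1}\\
0&=\|y_t\|^2+(\beta y,y)_w-2(\Delta f+f_0,y)_w+\|z\|_w^2,\label{I2}\\
0&=\ip{x_t}{y_t}+(\beta x,y)_w+(\Delta\Gamma+\Gamma_0,\theta)_w-(\Delta f+f_0,x)_w .\label{I3}
\end{align}
The first two computations, started at $s$ instead of $t$, show that
\begin{equation}\label{sup}
[V-\bar V]_w^2\le C\big(\|V-\bar V\|_w^2+\|F_0\|_w^2\big).
\end{equation}
It therefore suffices to estimate $\|V-\bar V\|_w$.

\smallskip
\emph{Step 2: linearization.} The map
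\[
\mathsf F(r_1,r_2)=F(\cdot,\bar X+r_1x,\bar\Theta+r_2\theta)-F(\cdot,\bar V)
\]
is Lipschitz from $\R^2$ into the Hilbert space with norm $\|\cdot\|_w$. At a point of differentiability, let $F_i=(f_i,\Gamma_i)=(f_i,b_i,\Sigma_i)$, $i=1,2$, be its partial derivatives. Put
\[
m=(\Gamma_1,\theta)_w-(f_2,x)_w+\kappa_0(x,y)_w,\qquad\|\Gamma_2\|_{*,w}^2=\|b_2\|_w^2+\tfrac{2h}\eta\|\Sigma_2\|_w^2 .
\]
Apply (D1)--(D3) to small increments in a direction $(k,l)$, integrate against $w$, and pass to the limit. We find that $\|F_i\|_w\le\ell\|V-\bar V\|_w$ and
\begin{equation}\label{lin}
\begin{aligned}
2(b_1,x)_w+\tfrac1{1-\eta}\|\Sigma_1\|_w^2&\le-(\kappa_0+h)\|x\|_w^2,\\
2(f_2,y)_w-(1-\eta)\|z\|_w^2&\le(\kappa_0-h)\|y\|_w^2 .
\end{aligned}
\end{equation}
We also find that, for all $k,l\in\R$,
\begin{equation}\label{lin2}
k^2(f_1,x)_w-klm-l^2(\Gamma_2,\theta)_w\ge
\begin{cases}\mu l^2\|\Gamma_2\|_{*,w}^2&\text{in Case 1},\\ \mu k^2\|f_1\|_w^2&\text{in Case 2}.\end{cases}
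\end{equation}
Moreover, $\|f_1\|_w\le L\|x\|_w$ in Case 1, and $\|\Gamma_2\|^2_{*,w}\le L^2(\|y\|_w^2+\frac\eta{2h}\|z\|_w^2)$ in Case 2.

In Case H, write $\mathsf F=(\mathsf f,\mathsf G)$. The Lipschitz vector field $\big((\mathsf f,x)_w-\kappa_0r_2(x,y)_w,\ (\mathsf G,\theta)_w\big)$ on $\R^2$ is an integral over $s$ of gradient fields. Its curl vanishes, so $m=0$ a.e. Also, $X\mapsto f(s,X,\Theta)$ is a monotone $L$-Lipschitz gradient. The Baillon-Haddad theorem gives $\|f_1\|_w^2\le L(f_1,x)_w$.

In each case, the relations just listed define a closed convex set of pairs $(F_1,F_2)$. By Lemma \ref{mv}, some pair in this set satisfies $F_1+F_2=\Delta F$. From now on $(F_1,F_2)$ is such a pair.

\smallskip
\emph{Step 3: passage to a configuration.} Suppose that the proposition fails. Then there is a sequence of coefficients, weights and solutions, with the same constants, along which
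\[
\|V-\bar V\|_w=1,\qquad\sup|\beta-\kappa|+\|x_t\|+\|F_0\|_w\to0 .
\]
We have divided all increments by $\|V-\bar V\|_w$, which preserves the homogeneous relations of Steps 1 and 2. By \eqref{sup}, $\|y_t\|$ is bounded.

Let $\delta=\kappa-\kappa_0$. Insert \eqref{lin} into \eqref{I1}--\eqref{I3}, and use
\[
\|\Sigma_1+\Sigma_2\|_w^2\le\tfrac1{1-\eta}\|\Sigma_1\|_w^2+\tfrac1\eta\|\Sigma_2\|_w^2 .
\]
The result is
\begin{equation}\label{lim}
\begin{aligned}
(b_2,x)_w+\tfrac1{2\eta}\|\Sigma_2\|_w^2-p\|x\|_w^2&\ge o(1),\\
(f_1,y)_w-\tfrac\eta2\|z\|_w^2-q\|y\|_w^2&\ge o(1),\\
(f_1,x)_w-(\Gamma_2,\theta)_w-m-\delta(x,y)_w&=o(1).
\end{aligned}
\end{equation}
In the product of three weighted spaces, define
\begin{align*}
\mathbf x&=\big(x,\ 0,\ \Sigma_2/\sqrt{2p\eta}\big),&
\mathbf u&=\big(b_2,\ \sqrt{2q/\eta}\,\Sigma_2,\ \sqrt{2p/\eta}\,\Sigma_2\big),\\
\mathbf y&=\big(y,\ \sqrt{\eta/(2q)}\,z,\ 0\big),&
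\mathbf v&=(f_1,\ 0,\ 0).
\end{align*}
The first two left sides in \eqref{lim} are exactly $\ip{\mathbf u}{\mathbf x}-p|\mathbf x|^2$ and $\ip{\mathbf v}{\mathbf y}-q|\mathbf y|^2$. Since $p+q=h$, we also have
\[
\ip{\mathbf x}{\mathbf y}=(x,y)_w,\quad\ip{\mathbf v}{\mathbf x}=(f_1,x)_w,\quad\ip{\mathbf u}{\mathbf y}=(\Gamma_2,\theta)_w,\quad|\mathbf u|=\|\Gamma_2\|_{*,w}.
\]
Finally, $|\mathbf x|\ge\|x\|_w$ and $|\mathbf y|^2\ge\|y\|_w^2+\frac\eta{2h}\|z\|_w^2$. In particular, $|\mathbf x|+|\mathbf y|$ stays away from $0$.

The four vectors and $m$ are bounded. Along a subsequence, $m$ and the Gram matrix of the vectors converge. The limit matrix is the Gram matrix of four vectors in $\R^4$. By \eqref{lim} and Step 2, they form a configuration whose type is the case assumed in (D3). Since $\kappa\in I$, this contradicts Proposition \ref{ext} and Lemma \ref{ends}.
\end{proof}

\begin{lemma}\label{boot}
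Assume {\rm(D1)--(D3)}, and let $V,\bar V$ solve \eqref{dyn} with coefficients $F+F_0$ and $F$. If $\kappa,\kappa'\in I$, $V-\bar V\in L^{2,\kappa}$ and $F_0\in L^{2,\kappa'}$, then $V-\bar V\in L^{2,\kappa'}$.
\end{lemma}

\begin{proof}
We may assume $\kappa<\kappa'$. Let $\kappa_1$ be the supremum of the $r\in[\kappa,\kappa']$ for which $V-\bar V\in L^{2,r}$. Take the $\varepsilon$ that Proposition \ref{apr} provides at $\kappa_1$, and put $\kappa_2=\min\{\kappa_1+\varepsilon,\kappa'\}$.

Let $\beta=\kappa_2$ on $[t,T]$ and $\beta=\kappa_1-\varepsilon$ on $(T,\infty)$. Then $\|V-\bar V\|_w<\infty$ and $\|F_0\|_w\le\|F_0\|_{\kappa'}$. So Proposition \ref{apr} bounds $\|V-\bar V\|_w$ uniformly in $T$. Letting $T\to\infty$ gives $V-\bar V\in L^{2,\kappa_2}$. Hence $\kappa_2\le\kappa_1$, which forces $\kappa_2=\kappa'$.
\end{proof}

We next carry out the continuation argument for a prescribed initial state.

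\begin{lemma}\label{cont}
Under the assumptions of Theorem \ref{main}(i), for every $\xi\in\mathbb H_t$ the system \eqref{dyn} has a unique solution $V^\xi\in L^{2,\kappa}$ with $X_t=\xi$.
\end{lemma}

\begin{proof}
Define $F^0$ by
\begin{equation}\label{base}
b^0=-\tfrac12(\kappa_0+h)X,\qquad\Sigma^0=0,\qquad f^0=\tfrac12(\kappa_0-h)Y .
\end{equation}
It satisfies (D2) and the conditions on $F$ in all cases of (D3). These conditions are convex in $F$. Hence Proposition \ref{apr} applies to $F^\lambda=\lambda F+(1-\lambda)F^0$, with any added source, and with one constant for all $\lambda\in[0,1]$. This gives uniqueness.

For $F_0\in L^{2,\kappa}$, the system with coefficients $F^0+F_0$ is decoupled. Its forward solution lies in $L^{2,\kappa}$ by It\^o's formula, since $\kappa<\kappa_0+h$. Put
\[
Y_s=\E\Big[\int_s^\infty\ee^{(\kappa_0-h)(r-s)/2}f_0(r)\,\dd r\,\Big|\,\mathcal F_s\Big].
\]
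Since $\kappa>\kappa_0-h$, Young's convolution inequality gives $Y\in L^{2,\kappa}$. Martingale representation provides $Z$, and It\^o's formula for $\ee^{\kappa s}|Y_s|^2$ shows that $Z\in L^{2,\kappa}$.

Suppose that the system for $F^\lambda+F_0$ is solvable for every $F_0\in L^{2,\kappa}$. Map $V\in L^{2,\kappa}$ to the solution with source $F_0+(\lambda'-\lambda)(F-F^0)(\cdot,V)$. By Proposition \ref{apr}, this map is a contraction when $|\lambda'-\lambda|$ is below a bound independent of $\lambda$. Its fixed point solves the system for $F^{\lambda'}+F_0$. Finitely many steps lead to $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $U(\xi)=Y^\xi_t$. By Proposition \ref{apr}, $U$ is Lipschitz. By Lemma \ref{boot}, the difference $(x,y,z)=V^\xi-V^{\bar\xi}$ lies in $L^{2,\kappa_0}$. So \eqref{I3} with $\beta=\kappa_0$ gives
\begin{equation}\label{mon}
\ip{x_t}{y_t}=\int_t^\infty\ee^{\kappa_0(s-t)}\mathcal D\,\dd s\ge0 .
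\end{equation}
For $\lambda\in[0,1]$, let $\Psi_\lambda=\mathrm{Id}-\lambda\Phi\circ U$, and put $\zeta=\Psi_\lambda(\xi)-\Psi_\lambda(\bar\xi)=x_t-\lambda\Delta\Phi$. We claim that, uniformly in $\lambda$,
\begin{equation}\label{inv}
\|\xi-\bar\xi\|\le C\|\zeta\| .
\end{equation}
In Case 1, \eqref{mon} gives $\lambda\mu_0\|\Delta\Phi\|^2\le\ip\zeta{y_t}\le C\|\zeta\|\|x_t\|$. Since $\|x_t\|^2\le2\|\zeta\|^2+2\lambda\|\Delta\Phi\|^2$, the claim follows. In Case 2, \eqref{I2} and (D2) give $h\|y_t\|^2\le\|\Delta_xf\|^2_{\kappa_0}$. Then \eqref{mon} yields
\[
\mu h\|y_t\|^2\le\ip{x_t}{y_t}\le\ip\zeta{y_t},
\]
and the claim follows from $\|x_t\|\le\|\zeta\|+\ell\|y_t\|$.

The map $\Psi_0$ is the identity. By \eqref{inv} and the contraction principle, bijectivity passes from $\Psi_\lambda$ to $\Psi_{\lambda'}$ in steps of a fixed size. So $\Psi_1$ is bijective, and $V=V^\xi$ with $\Psi_1(\xi)=0$ is the unique solution in $L^{2,\kappa}$. The argument applies to every smaller weight in $I$, which gives uniqueness in the union.

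To prove \eqref{stab}, assume its right side is finite, and let $V'=V^{\bar X_t}$. Lemma \ref{boot} and Proposition \ref{apr} give
\[
[\bar V-V']_{\kappa'}\le C\|F_0\|_{\kappa'},\qquad[V'-V]_{\kappa'}\le C\|\bar X_t-X_t\| .
\]
Since $\Psi_1(\bar X_t)=\xi_0+\Phi(\bar Y_t)-\Phi(Y'_t)$, estimate \eqref{inv} gives $\|\bar X_t-X_t\|\le C(\|\xi_0\|+\|F_0\|_{\kappa'})$. This proves \eqref{stab}. The choice $\bar V=0$, $\xi_0=-\Phi(0)$, $F_0=-F(\cdot,0)$ gives \eqref{est}.
\end{proof}

Having weights on both sides of $0$ gives bounds that are uniform in time.

\begin{corollary}\label{bdd}
Assume {\rm(D1)--(D3)}, $0\in I$ and $\sup_s\|F(s,0)\|<\infty$. Then the solution of Theorem \ref{main}(i) satisfies
\[
\sup_{s\ge t}\|(X_s,Y_s)\|\le C\Big(\|\Phi(0)\|+\sup_{s\ge t}\|F(s,0)\|\Big).
\]
\end{corollary}

\begin{proof}
Choose $\gamma>0$ with $\pm\gamma\in I$, and fix $s\ge t$. Let $V'$ be the solution for the coefficients $\big(\Phi,\,F-\mathbf 1_{(s,\infty)}F(\cdot,0)\big)$. Apply \eqref{est} to $V'$ with weight $\gamma$, and \eqref{stab} to $V-V'$ with weight $-\gamma$. We obtain
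\[
\|(X_s,Y_s)\|^2\le C\Big(\ee^{-\gamma(s-t)}\|\Phi(0)\|^2+\int_t^\infty\ee^{-\gamma|s-r|}\|F(r,0)\|^2\dd r\Big).\qedhere
\]
\end{proof}

The corollary always applies when $\kappa_0=0$ and the data are bounded. In that case \eqref{old} excludes even a constant additive noise.

\subsection{Non-solvability outside the interval}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\delta=\kappa-\kappa_0$. Take $n=2$, $\Sigma=0$, $\Phi=0$, and
\begin{equation}\label{ex}
b=-\tfrac12(\kappa_0+h)X+AX-BY+b_0,\qquad f=\tfrac12(\kappa_0-h)Y+\tilde AY+QX+f_0,
\end{equation}
with constant matrices. Condition (D2) holds if $A$ and $\tilde A$ have nonpositive symmetric parts. For increments $(\xi,\zeta)$ of $(X,Y)$, the form in (D3) is
\[
\mathcal D(\xi,\zeta)=\ip{Q\xi}\xi+\ip{B\zeta}\zeta-\ip{(A-\tilde A^\top)\xi}\zeta .
\]

\emph{Step 1: reductions.} The mean $\mathsf m_s=\E(X_s,Y_s)\in\R^4$ of a solution satisfies $\mathsf m'=\mathcal M\mathsf m+(b_0,-f_0)$ for a constant matrix $\mathcal M$. Suppose that $-\kappa/2$ is an eigenvalue of $\mathcal M$, with unit left eigenvector $e$. Choose
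\[
(b_0,-f_0)(s)=\ee^{-\kappa s/2}(1+s)^{-1}e,
\]
which lies in $L^{2,\kappa}$. Then $\ee^{\kappa s/2}e\cdot\mathsf m_s=\log(1+s)+\text{const}$, so no solution lies in $L^{2,\kappa}$. It remains to produce this eigenvalue.

If $|\delta|\ge h$, use \eqref{base} with $h$ replaced by $|\delta|$. So let $0<|\delta|<h$. A nonzero pair $(x,y)$ is an eigenvector for $-\kappa/2$ exactly when
\begin{equation}\label{eig}
px=Ax+u,\qquad qy=\tilde Ay+v,\qquad\text{where } u=-By,\quad v=Qx .
\end{equation}
Replacing $(A,\tilde A,B,Q,x,y)$ by $(\tilde A,A,Q,B,y,-x)$ turns an example for Case 1 at $-\delta$ into one for Case 2 at $\delta$. Replacing $(B,Q,y)$ by $(\lambda B,Q/\lambda,y/\lambda)$, with $\lambda>0$, preserves \eqref{eig} and divides both $L$ and $\mu$ by $\lambda$. Also, (D3) becomes weaker when $L$ increases. By Lemma \ref{ends}, it thus suffices to find examples with $L/\mu=G(\delta)$ in Case 1, and with $L/\mu=G_H(\delta)$ in Case H.

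We identify $\R^2$ with $\mathbb C$, let complex numbers act by multiplication, and take $x=1$.

\smallskip
\emph{Step 2: Case 1, $\delta>0$.} Let $\omega$ minimize \eqref{Gp}. Put
\[
A=\ii\omega,\quad\tilde A=-\ii\omega,\quad y=\frac{\omega+\ii q}{\sqrt{q^2+\omega^2}},\quad B=-\frac{p-\ii\omega}y,\quad Q=\ii\sqrt{q^2+\omega^2}.
\]
Then \eqref{eig} holds, and $\mathcal D=(\operatorname{Re}B)|\zeta|^2$ with $\operatorname{Re}B=\delta\omega/\sqrt{q^2+\omega^2}$. So Case 1 holds with $\mu=\operatorname{Re}B/|B|^2$ and $L=|Q|$. The ratio $L/\mu$ is $G(\delta)$.

\smallskip
\emph{Step 3: Case 1, $\delta<0$.} Take a minimizer of \eqref{Gm}, and put
\[
y=-c+\ii\bar c,\quad u=p+\ii\omega_1,\quad v=(q-\ii\omega_2)y,\quad\mu=D/|u|^2,\quad L=|v| .
\]
Then $L/\mu=G(\delta)$, $\ip vx=a_1^2$ and $-\ip uy=D+a_2^2$. Let $P$ be the real linear map with $Px=-\ii/\bar c$ and $Py=1$. Then $P^\top x=\ii/\bar c$. For $\zeta=kx+ly$, we have
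\[
\ip{P\zeta}\zeta=-cl^2,\qquad|\zeta|^2-\tau|P\zeta|^2=k^2(1-\tau/\bar c^2)-2ckl+l^2(1-\tau),
\]
where $\tau=4\mu a_2^2$. By Lemma \ref{real}, the matrix $\mathrm{Id}-\tau P^\top P$ is positive semidefinite. Let $H$ be its square root. Since
\[
|2\mu u+y|^2=4\mu D-4\mu(D+a_2^2)+1=1-\tau=|Hy|^2,
\]
there is a rotation $O$ with $OHy=-2\mu u-y$. Define
\[
A=-\ii\omega_2+2a_1a_2P^\top,\qquad\tilde A=\ii\omega_2,\qquad B=\frac1{2\mu}(\mathrm{Id}+OH),\qquad Q=v .
\]
Then $By=-u$, $Qx=v$ and $Ax=-\ii\omega_1$, so \eqref{eig} holds. The proof of Lemma \ref{real} shows that $a_1a_2\ge0$. Hence the symmetric part of $A$ is nonpositive. Finally,
\[
\ip{B\zeta}\zeta-\mu|B\zeta|^2=\frac{|\zeta|^2-|H\zeta|^2}{4\mu}=a_2^2|P\zeta|^2,\qquad\ip{Q\xi}\xi=a_1^2|\xi|^2 .
\]
Therefore $\mathcal D=\mu|B\zeta|^2+|a_1\xi-a_2P\zeta|^2$, and Case 1 holds.

\smallskip
\emph{Step 4: Case H.} Let $\omega$ minimize \eqref{GH}, and let $\vartheta$ attain the maximum in \eqref{circ}. This maximum is positive. Adding $\pi$ to $\vartheta$ if necessary, we may assume that both of its factors $d_1,d_2$ are positive. Put $y=\ee^{\ii\vartheta}$, $u=p-\ii\omega$ and $v=(q+\ii\omega)y$. Then $-\ip uy=d_1$ and $\ip vx=d_2$. Define
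\[
A=\ii\omega,\qquad\tilde A=A^\top,\qquad B=uu^\top/d_1,\qquad Q=vv^\top/d_2 .
\]
Then \eqref{eig} holds, and $B,Q$ are symmetric and positive semidefinite. So Case H holds with $\mu=1/\|B\|$ and $L=\|Q\|$. The ratio $L/\mu$ is $\Pi^2/(d_1d_2)=G_H(\delta)$.
\end{proof}

\begin{remark}
The examples for Case 1 satisfy (C1), (C2) and (C3.1) of \cite{WX}, with
\[
\kappa_x=-(\kappa_0+h),\quad\kappa_y=\tfrac12(\kappa_0-h),\quad l_{fx}=L,\quad\beta_1=\sqrt\mu,\quad\varphi=\sqrt\mu\,|B(y-\bar y)|^2 .
\]
For them, $(\underline\kappa,\overline\kappa)=(\kappa_0-h+2L^2,\kappa_0+h)$. Since $I$ depends on $L$ and $\mu$ only through $L/\mu$, we can take $L$ so small that this interval contains the closure of $I$. Thus the second restriction in \eqref{old} cannot be dropped on either side, and both endpoints of $I$ are reached within the class of \cite{WX}.
\end{remark}

\section{Infinite horizon linear quadratic mean field control and game problems}

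Consider the problem of minimizing
\[
J(u)=\frac12\int_t^\infty\ee^{\kappa_0s}\big(\ip{\mathcal QX}X+\ip{\mathcal Ru}u+2\ip{q_0}X+2\ip{r_0}u\big)\dd s
\]
over $u\in L^{2,\kappa_0}$, subject to
\[
\dd X=(\mathbf AX+\mathbf Bu+b_0)\,\dd s+(\mathbf CX+\mathbf Du+\Sigma_0)\,\dd\mathcal N,\qquad X_t=\xi\in\mathbb H_t .
\]
Each operator has the form $\mathbf AX=A(s,\alpha_s)X+\bar A(s,\alpha_s)\E^0_s[X]$. The matrices are bounded and progressively measurable for the filtration of $(W^0,\alpha)$. The operators $\mathcal Q$ and $\mathcal R$ are self-adjoint, with $\mathcal Q\ge0$ and $\mathcal R$ uniformly positive. Under the convexity condition of \cite[Section 5.1]{WX}, the change of control given there reduces costs with cross terms to this form.

Write $\mathcal A=(\mathbf A,\mathbf C)$ and $\mathcal B=(\mathbf B,\mathbf D)$, with values in $\mathbb H_s\times\mathbb Z_s$. The Hamiltonian system is \eqref{dyn} with $X_t=\xi$ and
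\begin{equation}\label{ham}
\Gamma=\mathcal AX-\mathcal S\Theta+\Gamma(\cdot,0),\qquad f=\kappa_0Y+\mathcal A^*\Theta+\mathcal QX+f(\cdot,0).
\end{equation}
Here $\mathcal S=\mathcal B\mathcal R^{-1}\mathcal B^*$, $\Gamma(\cdot,0)=(b_0,\Sigma_0)-\mathcal B\mathcal R^{-1}r_0$ and $f(\cdot,0)=q_0$.

The equilibrium system of the game in \cite[Section 5.2]{WX} also has the form \eqref{ham}, under conditions (S1), (S2) and (PD)$_G$ of that paper. In its notation, with $\mathcal B_0u=(Bu,Du,Nu,0)$ and $k\ge-1$,
\[
\mathcal S=\mathcal B_0\big[R^{-1}(\mathrm{Id}-\E^0_s)+(k+1)(R+\bar R)^{-1}\E^0_s\big]\mathcal B_0^*\ge0 .
\]
The corresponding $\mathcal Q$ is nonnegative by (PD)$_G$. It is self-adjoint because (S2) gives $S+\bar S_2=(k+1)(S+\bar S_1)$.

We treat both systems under the following condition.
\begin{description}
\item[(H)] The operators $\mathcal S$ and $\mathcal Q$ are self-adjoint and nonnegative. With $\Lambda(y,z)=(y,\sqrt{2h/\eta}\,z)$, for all $s\ge t$ and $x\in\mathbb H_s$,
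\[
2\ip{\mathbf Ax}x+\tfrac1{1-\eta}\|\mathbf Cx\|^2\le-(\kappa_0+h)\|x\|^2,\qquad\|\mathcal Q\|\le L,\qquad\|\Lambda\mathcal S\Lambda\|\le1/\mu .
\]
\end{description}

\begin{theorem}
Assume {\rm(H)}, and let $\varrho_H$ be given by \eqref{rH} with $g=L/\mu$.

{\rm(i)} If $|\kappa-\kappa_0|<\varrho_H$ and $F(\cdot,0)\in L^{2,\kappa}$, then system \eqref{ham} has a unique solution in $L^{2,\kappa}$. For the control problem with $b_0,\Sigma_0,q_0,r_0\in L^{2,\kappa_0}$, the unique optimal control is $u^*=-\mathcal R^{-1}(\mathcal B^*\Theta+r_0)$.

{\rm(ii)} Let $\kappa_0=-\rho$ with $0<\rho<\varrho_H$, and let $\sup_s\|F(s,0)\|<\infty$. Then the solution in $L^{2,\kappa_0}$ satisfies $\sup_s\E[|X_s|^2+|Y_s|^2]<\infty$. For two initial states and every $\gamma\in(0,\varrho_H-\rho)$,
\[
\E\big[|X^\xi_s-X^{\bar\xi}_s|^2+|Y^\xi_s-Y^{\bar\xi}_s|^2\big]\le C\ee^{-\gamma(s-t)}\E|\xi-\bar\xi|^2 .
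\]

{\rm(iii)} Let $\kappa_0=-\rho$ with $\varrho_H\le\rho<h$. Then there is a deterministic control problem satisfying {\rm(H)}, with $n=2$, one control and constant data, whose uncontrolled dynamics are exponentially stable and whose optimal state is unbounded.
\end{theorem}

\begin{proof}
The first inequality of (D2) is part of (H). The second follows from it and from
\[
2\ip{\mathbf Cy}z\le\tfrac1{1-\eta}\|\mathbf Cy\|^2+(1-\eta)\|z\|^2 .
\]
Moreover,
\[
\mathcal D=\ip{\mathcal Qx}x+\ip{\mathcal S\theta}\theta\ge\mu\|\Lambda\mathcal S\theta\|^2=\mu\|\Delta_\theta\Gamma\|_*^2 .
\]
The linear part of $(f-\kappa_0Y,\Gamma)$ is self-adjoint. So Case H holds with $\Phi\equiv\xi$, and Theorem \ref{main} gives the solvability in (i).

By (H), the state of any admissible control lies in $L^{2,\kappa_0}$. Let $\hat u=u-u^*$, and let $\hat X$ be the difference of the states. It\^o's formula for $\ee^{\kappa_0s}\hat X\cdot Y$ cancels the first order terms of $J(u)-J(u^*)$. What remains is
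\[
J(u)-J(u^*)=\frac12\int_t^\infty\ee^{\kappa_0s}\big(\ip{\mathcal Q\hat X}{\hat X}+\ip{\mathcal R\hat u}{\hat u}\big)\dd s,
\]
which is positive unless $\hat u=0$. This proves (i).

In (ii), both $0$ and $\gamma$ belong to $I$. The assertions follow from Corollary \ref{bdd} and \eqref{stab}.

For (iii), take the example for Case H in Theorem \ref{main}(ii) at $\kappa=0$. Its matrix $B$ has rank one, so \eqref{ex} is the Hamiltonian system of a problem with one control. The uncontrolled dynamics are exponentially stable because $A$ is skew-symmetric and $\kappa_0+h>0$. Let $e$ be a unit left null vector of $\mathcal M$, and choose the constant data $(b_0,-f_0)=e$ and a deterministic $\xi$. By uniqueness, the solution in $L^{2,\kappa_0}$ equals its mean. Hence $e\cdot(X_s,Y_s)=s+\text{const}$. If $X$ were bounded, then so would be
\[
Y_s=\int_s^\infty\ee^{((\kappa_0-h)/2+\tilde A)(r-s)}(QX_r+f_0)\,\dd r,
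\]
a contradiction.
\end{proof}

We close with two limits of these results. The extremal examples are planar, so we make no claim of sharpness for $n=1$. Also, the constants in (D2) and (D3) are common to all regimes, which is why $I$ does not involve the transition rates. The exact range for regime-dependent constants is not determined here.

\begin{thebibliography}{99}\small

\bibitem{Ag} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{ARY} S. Ahuja, W. Ren, T.-W. Yang, Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise, \emph{Stochastic Process. Appl.} 129 (2019).

\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BZ} E. Bayraktar, X. Zhang, Solvability of infinite horizon McKean-Vlasov FBSDEs in mean field control problems and games, \emph{Appl. Math. Optim.} 87 (2023).

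\bibitem{BL} Y. Benyamini, J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol. 1, AMS, 2000.

\bibitem{CD} R. Carmona, F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications II}, Springer, 2018.

\bibitem{CS} D. Cass, K. Shell, The structure and stability of competitive dynamical systems, \emph{J. Econom. Theory} 12 (1976).

\bibitem{DH} C. Donnelly, A. J. Heunis, Quadratic risk minimization in a regime-switching model with portfolio constraints, \emph{SIAM J. Control Optim.} 50 (2012).

\bibitem{DT} Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.} 145 (2014).

\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995).

\bibitem{HL} T. Hua, P. Luo, Infinite horizon McKean-Vlasov FBSDEs and applications to mean field control problems, arXiv:2403.14396.

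\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem{HRY} X. Huang, E. K. Ryu, W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).

\bibitem{MWY} H. Mei, Q. Wei, J. Yong, Linear-quadratic optimal control for mean-field stochastic differential equations in infinite-horizon with regime switching, arXiv:2501.00981.

\bibitem{PS} S. Peng, Y. Shi, Infinite horizon forward-backward stochastic differential equations, \emph{Stochastic Process. Appl.} 85 (2000).

\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999).

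\bibitem{Ro} R. T. Rockafellar, Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate, \emph{J. Econom. Theory} 12 (1976).

\bibitem{RHY} E. K. Ryu, R. Hannah, W. Yin, Scaled relative graph: nonexpansive operators via 2D Euclidean geometry, arXiv:1902.09788.

\bibitem{RTBG} E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, \emph{SIAM J. Optim.} 30 (2020).

\bibitem{WX} Q. Wei, Y. Xu, Infinite horizon linear quadratic mean field control and game problems with common noise and regime switching via conditional McKean-Vlasov FBSDEs, arXiv:2511.17023.

\bibitem{WXY} Q. Wei, Y. Xu, Z. Yu, Infinite horizon mean-field linear quadratic optimal control problems with jumps and the related Hamiltonian systems, arXiv:2311.07018.

\bibitem{WY} Q. Wei, Z. Yu, Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients, \emph{SIAM J. Control Optim.} 59 (2021), 2594--2623.

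\end{thebibliography}

\end{document}
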